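# A Computational Barrier for Sparse Channel Tracking and Anomaly Detection with Stationary Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Recursive Least Squares (RLS) filter is insensitive to the spectrum of its input. Its ℓ₁-regularized version (SPARLS) exploits a sparse channel when the input is white. In this paper, we prove that no efficient filter has both properties, assuming the subexponential hardness of random sparse noisy linear equations over a large field. For every constant $C$, we construct stationary Gaussian inputs and channels of length $M$ with $L$ nonzero taps whose first $(L\log M)^C$ outputs cannot be distinguished in polynomial time from white noise independent of the input. This holds at any fixed signal-to-noise ratio, even when the input spectrum is known. Throughout this period, no efficient filter predicts better than zero, and every efficient anomaly detector has an asymptotically diagonal Receiver Operating Characteristic (ROC). On the same instances, exhaustive search attains the noise floor and an asymptotically perfect ROC within $L\log^3M$ samples.

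**Keywords:** Sparse adaptive filtering, colored inputs, anomaly detection, computational lower bounds

## 1. INTRODUCTION

Adaptive filters often have no control over their inputs. An echo canceller, for instance, must learn from whatever signal is being transmitted. This is a main reason for using the RLS algorithm, whose misadjustment is essentially independent of the eigenvalue spread of the input covariance [10]. The misadjustment is, however, proportional to the channel length $M$.

Many channels have only $L\ll M$ significant taps, and the SPARLS algorithm [2] was designed for them. Babadi and Tarokh [3] bounded its excess prediction error by a quantity proportional to $L$. They also showed by simulation that thresholding this error gives a better anomaly detector than the one based on RLS. Their analysis takes the input to be white, as does the analysis of Toeplitz sensing in [12]. It is natural to ask for a filter with the advantages of both algorithms: polynomial running time, and a learning time polynomial in $L$ and $\log M$ for every stationary input.

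Known algorithms restrict the input. Guarantees for ℓ₁ regularization depend on the dynamic range of the spectrum [4], and preconditioning succeeds when the regressors have a graphical structure of small treewidth [14]. Several lower bounds concern algorithms that must return a sparse vector [11, 17, 18], which a predictor or detector need not do. For unrestricted predictors, low-degree calculations indicate that about $L^2$ samples can be necessary [7, 15]. None of these hard instances comes from a stationary input on a tapped delay line. There, the covariance is Toeplitz and successive regressors are shifts of one another, and an algorithm might exploit either fact.

In this paper, we show that this structure does not suffice. Under a hardness assumption on noisy linear equations, a sparse channel with a stationary Gaussian input can look like a disconnected channel for any prescribed polynomial number of samples. The construction hides the channel's gains at many frequencies in the digits of the frequencies themselves. A filter with few taps reads the gains back.

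The proof borrows three cryptographic ideas: computing products on polynomial secret shares [5], treating modular shares as integers when wrap-around is rare [6], and storing corrections for sparse errors in buckets [13]. Sparse noisy equations were used for computation on secret shares in [9]. Here the reconstruction must be an ordinary sum of complex numbers, each short enough to describe inside a single frequency.

Section 2 gives the setting and the assumption. Section 3 states the main theorem and its consequences for prediction. Section 4 treats anomaly detection, and Section 5 concludes. The main theorem is proved in the Appendix.

## 2. SPARSE SYSTEM IDENTIFICATION WITH STATIONARY INPUTS

### 2.1 Adaptive Filtering Setup

Let $x(n)$ be a zero-mean stationary circular Gaussian process, and put

$$\mathbf x(n):=[x(n),\dots,x(n-M+1)]^T,\qquad \mathbf R:=\mathbb E\{\mathbf x(n)\mathbf x^*(n)\}.$$

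For a horizon $T$ and a change time $n_0\in\{0,\dots,T\}$, the observations are

$$d(n)=\begin{cases}\mathbf w^*\mathbf x(n)+\eta(n),&1\le n\le n_0,\\ \mathbf w'^*\mathbf x(n)+\eta(n),&n_0<n\le T.\end{cases}\tag{1}$$

The noise is i.i.d. $\mathcal{CN}(0,\sigma^2)$, where $\sigma>0$ is fixed. The case $n_0=T$ is the one without an anomaly.

Let $\mathcal W$ be the set of vectors in $\mathbb C^M$ with at most $L$ nonzero entries, whose real and imaginary parts lie in $M^{-1}\mathbb Z\cap[-M,M]$. Then $\log|\mathcal W|=O(L\log M)$. Logarithms are to base 2.

Let $\mathcal I$ consist of a description of the input spectrum and the whole record $x(2-M),\dots,x(T)$. A *filter* computes $\hat d(n)$ from $\mathcal I$ and $d(1),\dots,d(n-1)$. Its prediction error is $\xi(n):=d(n)-\hat d(n)$. It need not be linear or maintain a sparse estimate.

A filter or detector is *efficient* if it is computed by possibly randomized Boolean circuits of size $M^{O(1)}$. Samples are passed to circuits with $M$ binary digits on each side of the point. The *advantage* of a circuit between two distributions is the absolute difference of its acceptance probabilities.

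### 2.2 Sparse noisy linear equations

Let $m$ be a power of 4, let $q=\sqrt m$, and let $z$ be uniform in $\mathbb F_q^m$. A random noisy equation consists of five distinct uniform indices $v_1,\dots,v_5\in[m]$, five uniform nonzero coefficients $a_1,\dots,a_5$, and the right-hand side

$$b=a_1z_{v_1}+\dots+a_5z_{v_5}+\varepsilon.\tag{2}$$

The error $\varepsilon$ is uniform in $\mathbb F_q$ with probability $m^{-\delta}$, and is zero otherwise.

**ASSUMPTION 2.1.** *There is $\delta\in(0,1/20]$ such that the following holds for all large $m$. No circuit of size $2^{m^\delta}$ has advantage greater than $m^{-\delta}$ between $\lfloor m^{3+\delta}\rfloor$ independent equations (2) with a common $z$, and the same left-hand sides with independent uniform right-hand sides.*

This is an instance of sparse learning parity with noise [1, 9], and it becomes weaker as $\delta$ decreases. The large field matters, because the number of equations exceeds the threshold $m^{5/2}$ for the binary problem. Over $\mathbb F_q$, spectral refutation in time $(qm)^{O(\ell)}$ uses about

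$$m(qm/\ell)^{3/2}=m^{13/4}\ell^{-3/2}$$

equations, and a sum-of-squares lower bound matches this up to logarithmic factors [16]. The assumption concerns polynomially fewer equations. The following standard calculation gives further evidence and is not used later.

**PROPOSITION 2.2.** *With probability $1-O(m^{-1/10})$, every set of at most $m^{1/10}$ left-hand sides is linearly independent. In that case, any $m^{1/10}$ right-hand sides are jointly uniform given the left-hand sides.*

PROOF. A dependency with $t$ nonzero multipliers involves $u\le5t/2$ variables, since each must occur at least twice. Given the indices, the $u$ variables cancel independently, each with probability at most $1/(q-1)$. For $2\le t\le m^{1/10}$, the expected number of such dependencies is therefore at most

$$\binom{\lfloor m^{3+\delta}\rfloor}{t}q^t\sum_{u\le5t/2}\binom mu\Big(\frac um\Big)^{5t}(q-1)^{-u}\le\big(O(1)\,t^{3/2}m^{\delta-1/4}\big)^t.$$

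The base is $O(m^{-1/20})$. Summing over $t$ proves the claim. □

## 3. PREDICTION ERROR ANALYSIS

### 3.1 Main Results

**THEOREM 3.1.** *Suppose that Assumption 2.1 holds. For every $C\ge3$ there is $C'$ such that, for all large $M$, there exist $L\le(\log M)^{C'}$ and a joint distribution of an input spectrum and two channels $\mathbf w,\mathbf w'\in\mathcal W$ with the following properties. Put $T:=\lceil(L\log M)^C\rceil$.*

*(i) In every realization, the input has power $1+o(1)$ and $\mathbf R\succeq(\log M)^{-C'}\mathbf I$. Every tap of $\mathbf w'$ has a larger delay than every tap of $\mathbf w$, and*

$$\mathbf w^*\mathbf R\mathbf w=1+o(1),\quad \mathbf w'^*\mathbf R\mathbf w'=1+o(1),\quad(\mathbf w-\mathbf w')^*\mathbf R(\mathbf w-\mathbf w')=2+o(1).$$

*(ii) Let $d^\circ(n)$ be i.i.d. $\mathcal{CN}(0,1+\sigma^2)$, independent of $\mathcal I$. Circuits of size $2^{(\log M)^C}$ have advantage $o(1)$ between*

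$$\big(\mathcal I,d(1),\dots,d(T)\big)\quad\text{and}\quad\big(\mathcal I,d^\circ(1),\dots,d^\circ(T)\big),$$

*uniformly over the circuits and over $n_0$.*

PROOF. See the Appendix. □

Given its spectrum, the input is drawn independently of the channels. Below, probabilities and expectations include the random choice of the instance in Theorem 3.1.

**PROPOSITION 3.2.** *Under Assumption 2.1 and without an anomaly, every efficient filter satisfies*

$$\min_{n\le T}\mathbb E\{|\xi(n)|^2\}\ge1+\sigma^2-o(1).$$

PROOF. When the filter is run on $d^\circ$, its prediction is independent of $d^\circ(n)$. Among discs of radius $t$, the centered one has the largest circular Gaussian measure. Hence the error exceeds $t$ in modulus with probability at least $\exp(-t^2/(1+\sigma^2))$.

This event is an efficient test. By Theorem 3.1, uniformly in $n$ and $t$,

$$\mathbb P(|\xi(n)|>t)\ge\exp\big(-t^2/(1+\sigma^2)\big)-o(1).$$

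Multiply by $2t$ and integrate over a fixed interval $[0,s]$. Then let $M\to\infty$ and $s\to\infty$, in that order. □

Next, we show that the observations contain enough information much earlier. Put $t_0:=\lceil\log\log M\rceil$.

**PROPOSITION 3.3.** *There exist an exhaustive-search filter and a time $n_0$, with $n_0+t_0\le L\log^3M$, such that without an anomaly*

$$\frac1{t_0}\sum_{n=n_0+1}^{n_0+t_0}\mathbb E\{|\hat d(n)-\mathbf w^*\mathbf x(n)|^2\}=o(1).\tag{3}$$

*These predictions use no observation after $d(n_0)$.*

PROOF. Consider $n_1:=\lceil L\log^2M\rceil$ consecutive blocks of length $t_0$. Let $\Pi$ be the projection onto the complex disc of radius $t_0$. On each block, every $\mathbf v\in\mathcal W$ proposes the values $\Pi(\mathbf v^*\mathbf x(n))$. Its loss is their mean squared distance from the values $\Pi d(n)$.

The exponential of $-1/(8t_0^2)$ times this loss is concave in the proposal. The exponentially weighted average of the proposals therefore has total loss at most $8t_0^2\ln|\mathcal W|$ above that of the best $\mathbf v$ [8, Section 3.3]. We take this average as $\hat d$.

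Since $\Pi$ is a contraction, the expected loss of $\mathbf w$ is at most $\sigma^2$ per block. Moreover, $t_0^2\ln|\mathcal W|=o(n_1)$ and $\mathbb E|d(n)-\Pi d(n)|^2=o(1)$. Thus the average of $\mathbb E|\xi(n)|^2$ over all blocks is at most $\sigma^2+o(1)$. Finally,

$$\mathbb E|\xi(n)|^2=\sigma^2+\mathbb E|\hat d(n)-\mathbf w^*\mathbf x(n)|^2,$$

so some block satisfies (3). □

### 3.2 Discussion

Proposition 3.2 excludes any efficient filter with excess error at most $(L\log M)^{c_1}/n^{c_2}$ for all stationary Gaussian inputs, whatever the constants $c_1,c_2>0$. It covers SPARLS with any efficiently computed tuning, as well as proportionate, subband, prewhitened and nonlinear filters. The channel is constant in this proposition, so the obstruction arises before any fading is introduced. The hard inputs are also nearly white on the time scale of the experiment: their autocorrelation is $o(T^{-3})$ at every lag from 1 to $T$.

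Stationarity is the main constraint in the proof. The digit encoding of Lemma A.3 can place an arbitrary design with $P$ columns on a delay line, but only with $M$ exponential in $P$. Time polynomial in $M$ then permits exhaustive search over the columns, and the hardness is lost. We therefore need a hard problem whose rows have descriptions much shorter than the logarithm of the time needed to solve it. Lemmas A.1 and A.2 supply one.

The result has three limitations. It is conditional on Assumption 2.1. Both $L$ and $T$ are polylogarithmic in $M$, so a learning time of $M^{o(1)}L^{O(1)}$ is not excluded. Finally, the spectrum and the channel are chosen together, and the theorem says nothing against filters for restricted families of spectra.

## 4. ANOMALY DETECTION

### 4.1 Detection setting

In [3], normal channels occupy short delays and an anomaly introduces taps at long delays. We consider an extreme anomaly of this kind. At the time $n_0$ of Proposition 3.3, all taps of $\mathbf w$ disappear and the later taps of $\mathbf w'$ appear. The resulting change in the output has twice the power of the signal.

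The detector is told $n_0$ and must decide whether the change occurred. Let $P_{\rm hit}$ and $P_{\rm fa}$ be its alarm probabilities with and without the change.

### 4.2 Receiver Operating Characteristic

**PROPOSITION 4.1.** *Under Assumption 2.1, every efficient detector with access to $\mathcal I$ and all $T$ observations satisfies*

$$|P_{\rm hit}-P_{\rm fa}|=o(1).$$

*In contrast, let $\xi$ be the prediction error of the filter in Proposition 3.3, and raise an alarm when*

$$\frac1{t_0}\sum_{n=n_0+1}^{n_0+t_0}|\xi(n)|^2>\sigma^2+1.\tag{4}$$

*This detector has $P_{\rm hit}\to1$ and $P_{\rm fa}\to0$.*

PROOF. By Theorem 3.1(ii), both hypotheses are indistinguishable from the same distribution. This gives the first claim.

The predictions in (4) are the same under both hypotheses. By (3), they may be replaced by $\mathbf w^*\mathbf x(n)$ at a cost tending to zero in probability. Without a change, the residual is then $\eta(n)$, and the statistic tends to $\sigma^2$. With a change, it is $(\mathbf w'-\mathbf w)^*\mathbf x(n)+\eta(n)$. Step 5 of the Appendix shows that this sequence is within $o(1)$ in total variation of white Gaussian noise of variance $2+\sigma^2$. The statistic therefore tends to $2+\sigma^2$. □

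## 5. CONCLUSION

We have asked whether the benefit of sparsity in adaptive filtering can be made independent of the input spectrum. Under Assumption 2.1, it cannot be done efficiently, even for a constant channel and a Gaussian input of known spectrum. On the instances constructed here, thresholding the prediction error is an asymptotically perfect anomaly detector, but the required predictions cannot be computed in polynomial time. It remains open whether the barrier extends to a number of samples polynomial in $M$.

## APPENDIX

## A. PROOF OF THEOREM 3.1

A *label* is a string of bits. A *monomial* is a product of bits taken from a single label, including the empty product. Write $\mathrm e(\theta):=\exp(2\pi\mathrm i\theta)$. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace, which is a nonzero $\mathbb F_2$-linear map.

The first lemma replaces a collection of labels by polynomially fewer labels, while keeping every low-degree monomial available as a short linear combination.

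**LEMMA A.1.** *Fix an integer $D\ge1$ and $\gamma>0$. There is a constant $D'$ such that the following holds for large $V$ and $B\le V^{\delta/20}$. A randomized encoder maps any $V$ labels of length $B$ to a public string and $\lceil V^{1-\delta/8}\rceil$ new labels of length $\lfloor BV^\gamma\rfloor$. Uniformly over the old labels:*

*(a) A polynomial-time procedure takes the public string and the name of an old monomial of degree at most $D$. It returns a linear combination of at most $(\log V)^{D'}$ new monomials, of degree at most $D'$, with coefficients of modulus at most $V^{D'}$. With probability $1-o(1)$, all these combinations equal the corresponding old monomials.*

*(b) Circuits of size $2^{V^{\delta/5}}$ have advantage $o(1)$ between the public string and a string whose distribution does not depend on the old labels.*

PROOF. *Grouping the equations.* Let $m$ be the least power of 4 with $m^{3+\delta}\ge2(D+1)V$. Then $m^{3+\delta}=O(V)$ and $V^{1/4}\le m\le V$.

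Draw the left-hand sides in Assumption 2.1, and divide each equation by its first coefficient. This preserves the law of the error. Call $z_{v_1}+a_2z_{v_2}$ the *head* of the normalized equation, and the sum of the other three terms its *tail*.

There are at most $m^2q=m^{5/2}$ heads. After discarding at most $D$ equations per head, we can split the rest into groups of $D+1$ with a common head. This gives at least $V$ groups. Keep $V$ of them, and index their equations by $(p,j)$ with $p\in[V]$ and $0\le j\le D$.

*The public string.* Let $\alpha_{p,i}$ be bit $i$ of label $p$, and put $H:=\lceil3\log V\rceil$. Draw independent uniform integers $U_{p,i}\in[0,2^H)$. Define the shares and their binary digits by

$$Y_{p,j,i}:=(U_{p,i}+j\alpha_{p,i})\bmod2^H=\sum_{h=0}^{H-1}2^h\,y^{(i,h)}_{p,j}.\tag{5}$$

For each of the $BH$ pairs $(i,h)$, draw a fresh secret $z^{(i,h)}$ and fresh errors, keeping the same left-hand sides. In this copy, let $t^{(i,h)}_{p,j}$ and $f^{(i,h)}_{p,j}$ be the traces of the tail and the error of equation $(p,j)$. The public string consists of the left-hand sides and the bits

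$$\beta^{(i,h)}_{p,j}:=y^{(i,h)}_{p,j}\oplus t^{(i,h)}_{p,j}\oplus f^{(i,h)}_{p,j}.\tag{6}$$

Put $\tilde y:=\beta\oplus t=y\oplus f$, and form $\tilde Y_{p,j,i}$ from these digits as in (5).

*New labels of the first kind.* Fix an integer $c>1/\gamma$. Identify $\mathbb F_q$ with $\mathbb F_2^{\log q}$ and split the coordinates into $c$ nearly equal chunks. Each chunk has at most $2q^{1/c}$ parities.

For each triple in $[m]^3$, create a label listing all parities of all chunks of these three variables, in all $BH$ secrets. Its length is at most $6cBHq^{1/c}$. Each $t^{(i,h)}_{p,j}$ is the XOR of $3c$ bits of the label belonging to the tail of $(p,j)$. The public coefficients determine which bits these are.

*New labels of the second kind.* Call $(p,j)$ *faulty* if $f^{(i,h)}_{p,j}=1$ for some $(i,h)$. Given the left-hand sides, faults are independent, and each has probability at most $BHm^{-\delta}$.

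Split the pairs $(p,j)$ into $O(m^{3+\delta/2})$ fixed buckets of size at most $\lceil m^{\delta/2}\rceil$. Since $2BH\le m^{\delta/4}$, a bucket has at most $m^{-\delta/4}$ faults in expectation. With $F:=\lceil20/\delta\rceil$, it has more than $F$ faults with probability at most $m^{-\delta F/4}\le m^{-5}$. Thus, with probability $1-o(1)$, no bucket has more than $F$ faults.

Create $F$ labels per bucket, one for each fault, and set unused labels to zero. If a bucket has more than $F$ faults, ignore the excess. The label for a fault $(p,j)$ stores all its digits $y$ and $\tilde y$. It also stores the address of $(p,j)$ in the bucket, as $c$ digits in base $\lceil m^{1/c}\rceil$, each represented by an indicator vector. The indicator that a label holds a prescribed address is then a monomial of degree $c$.

All new labels have length at most $BV^\gamma$ for large $V$. Their number is $m^3+O(m^{3+\delta/2})\le V^{1-\delta/8}$. We pad with zeros to obtain the stated sizes.

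*Proof of (a).* The probability that any sum in (5) wraps around is at most $VBD2^{-H}=o(1)$. Suppose that none does and that no bucket overflows.

For $k\le D$, the product $\prod_{l=1}^kY_{p,j,i_l}$ is a polynomial in $j$ of degree at most $k$. Its coefficient of $j^k$ is $\prod_l\alpha_{p,i_l}$. Taking the $k$th finite difference gives

$$\prod_{l=1}^k\alpha_{p,i_l}=\frac1{k!}\sum_{j=0}^k(-1)^{k-j}\binom kj\prod_{l=1}^kY_{p,j,i_l}.\tag{7}$$

Let $s$ range over the $F$ labels of the bucket containing $(p,j)$. Let $Y^s_i$ and $\tilde Y^s_i$ be the integers whose digits are stored in $s$. Then

$$\prod_lY_{p,j,i_l}=\prod_l\tilde Y_{p,j,i_l}+\sum_s\mathbb 1\{s\text{ holds }(p,j)\}\Big(\prod_lY^s_{i_l}-\prod_l\tilde Y^s_{i_l}\Big).\tag{8}$$

Given the public string, each digit $\tilde y^{(i,h)}_{p,j}$ is a real polynomial in the tail label of $(p,j)$, with degree at most $3c$ and at most $2^{3c}$ terms. The first product on the right of (8) therefore expands into $O(H^D)$ monomials of degree at most $3cD$ in that label. Each summand over $s$ expands into $O(H^D)$ monomials of degree at most $c+D$ in label $s$. All coefficients are public and have size $O(2^{HD})$. Substituting (8) into (7) proves (a).

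*Proof of (b).* Replace the arrays $\beta^{(i,h)}$ by uniform bits one at a time, in order of decreasing $h$. Consider the step for $(i,h)$, and let $\rho_p$ be digit $h$ of $U_{p,i}$. Binary addition gives

$$y^{(i,h)}_{p,j}=\rho_p\oplus\mu_{p,j},$$

where $\mu_{p,j}$ depends only on $j\alpha_{p,i}$ and the lower digits of $U_{p,i}$. The arrays for higher digits have already been replaced. Hence the bits $\rho_p$, the secret $z^{(i,h)}$ and its errors occur in no other part of the current string.

Given a challenge from Assumption 2.1, normalize and group it as above, and let $b_{p,j}$ be its right-hand sides. Generate all the other arrays directly. Draw fresh uniform bits $\rho'_p$ and set

$$\beta^{(i,h)}_{p,j}:=\mathrm{Tr}(b_{p,j})\oplus\rho'_p\oplus\mu_{p,j}.$$

If the challenge follows (2), this is exactly (6), with $\rho_p$ equal to $\rho'_p$ plus the trace of the common head of group $p$. These $\rho_p$ are uniform and independent of the secret and the errors, as required. If the right-hand sides are uniform, so is the array.

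The simulation has polynomial size, and $2^{m^\delta}\ge2^{V^{\delta/4}}$. Each replacement thus changes the acceptance probability by at most $m^{-\delta}$. The total is at most $BHm^{-\delta}=o(1)$. □

We now fix the parameters. Choose an integer $r$ and set

$$\kappa:=(1-\delta/8)^r\le\frac1{12C},\qquad\gamma:=\frac{\kappa\delta}{40rC},\qquad N:=\big\lfloor(\log M)^{1/(2r\gamma)}\big\rfloor.\tag{9}$$

Then $N^{2r\gamma}\le\log M\le2N^{2r\gamma}$. Implied constants below may depend on $C$ and $\delta$.

**LEMMA A.2.** *There are*

$$A=\Theta(N^\kappa),\quad B=O(N^{r\gamma}\log N),\quad K=(\log N)^{O(1)},\quad1\le\Gamma\le N^{O(1)}$$

*and a randomized encoder that maps $g\in\mathbb C^N$ to a public string and labels $\zeta_1,\dots,\zeta_A\in\{0,1\}^B$, with the following properties.*

*(a) For $p\in[N]$ and $k\in[K]$, the public string determines in polynomial time a number $c_{p,k}$ with $|c_{p,k}|\le\Gamma$, an index $\iota_{p,k}\in[A]$ and a vector $s_{p,k}\in\{0,1\}^B$. If $\max_p|g_p|\le N$, then with probability $1-o(1)$,*

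$$\max_p\Big|g_p-\sum_{k=1}^Kc_{p,k}(-1)^{\langle s_{p,k},\zeta_{\iota_{p,k}}\rangle}\Big|\le N^{-3}.\tag{10}$$

*(b) Uniformly in $g$, circuits of size $2^{A^{\delta/5}}$ have advantage $o(1)$ between the public string and a string whose distribution does not depend on $g$.*

PROOF. Clip the real and imaginary parts of $g_p$ to $[-N,N]$ and round them to multiples of $N^{-3}$. The result is an affine function of a label with $O(\log N)$ bits.

Apply Lemma A.1 to these $N$ labels with $D=1$. Apply it again to the new labels with $D$ replaced by $D'$, and continue for $r$ stages with fresh randomness. Every stage has at least $N^\kappa$ labels, of length $O(N^{r\gamma}\log N)\le N^{\kappa\delta/20}$. The hypothesis of Lemma A.1 therefore holds throughout.

Composing the expansions expresses each rounded $g_p$ through $(\log N)^{O(1)}$ monomials of constant degree in the final labels. The coefficients have size $N^{O(1)}$. Substituting $u=(1-(-1)^u)/2$ for every bit $u$ gives (10).

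For (b), replace the $r$ public strings from the last to the first. At each step, condition on the earlier stages and apply Lemma A.1(b). The later strings have already been replaced, so the new labels of that stage are no longer used. □

The next lemma is a numerical form of the Kronecker substitution.

**LEMMA A.3.** *Let $Q$ be a multiple of $N$, and let $\vartheta_1,\dots,\vartheta_N\in(\mathbb R/\mathbb Z)^G$. From these points one can efficiently compute rational frequencies $\omega_p$, with $|\omega_p-p/N|\le1/Q$, that have the following property. Suppose that*

$$P(\vartheta)=\sum_{\mathbf k}P_{\mathbf k}\,\mathrm e(\langle\mathbf k,\vartheta\rangle),\qquad\mathbf k\in\mathbb Z_{\ge0}^G,\quad\|\mathbf k\|_1\le J<Q.$$

*Then $W(\omega):=P(Q\omega,Q^2\omega,\dots,Q^G\omega)$ has no more terms than $P$, has degree less than $Q^{G+1}$, and satisfies*

$$|W(\omega_p)-P(\vartheta_p)|\le\frac{4\pi J}{Q}\sum_{\mathbf k}|P_{\mathbf k}|.$$

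PROOF. Choose $u_{p,l}\in\{0,\dots,Q-1\}$ with $u_{p,l}/Q$ within $1/Q$ of coordinate $l$ of $\vartheta_p$, modulo 1. Put

$$\omega_p:=\frac pN+\sum_{l=1}^Gu_{p,l}Q^{-l-1}.$$

Modulo 1, the number $Q^l\omega_p$ is within $1/Q$ of $u_{p,l}/Q$, and hence within $2/Q$ of that coordinate. Each exponential in $P$ thus changes by at most $4\pi J/Q$. The term indexed by $\mathbf k$ has degree $\sum_lk_lQ^l<Q^{G+1}$. □

**Construction of the instance.** Draw $g,g'\in\mathbb C^N$ with i.i.d. $\mathcal{CN}(0,1)$ entries, and encode them independently by Lemma A.2.

Consider the encoding of $g$. Since $|c_{p,k}|\le\Gamma$, we can write

$$c_{p,k}=\tfrac\Gamma2\big(\mathrm e(\varphi_{p,k})+\mathrm e(\tilde\varphi_{p,k})\big).$$

With $G:=K(B+3)$, define the public points

$$\vartheta_p:=\big(\varphi_{p,k},\ \tilde\varphi_{p,k},\ \iota_{p,k}/A,\ s_{p,k}/2\big)_{k\le K}\in(\mathbb R/\mathbb Z)^G.$$

In the corresponding variables $(\varphi_k,\tilde\varphi_k,\psi_k,\theta_k)_{k\le K}$, define the secret polynomial

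$$P:=\frac\Gamma{2A}\sum_{k=1}^K\sum_{\iota=1}^A\sum_{h=0}^{A-1}\big(\mathrm e(\varphi_k)+\mathrm e(\tilde\varphi_k)\big)\,\mathrm e\big(h(\psi_k-\iota/A)\big)\,\mathrm e(\langle\zeta_\iota,\theta_k\rangle).\tag{11}$$

At $\vartheta_p$, the sum over $h$ selects $\iota=\iota_{p,k}$. Hence $P(\vartheta_p)$ is the sum in (10). The polynomial has at most $L:=2KA^2$ terms. Its frequency vectors are nonzero, nonnegative and of ℓ₁ norm at most $A+B$, and its coefficients have total modulus at most $\Gamma KA$. Define $\vartheta'_p$ and $P'$ in the same way from $g'$.

Let $Q$ be the least multiple of $N$ exceeding $N^5\Gamma KA(A+B)$. Apply Lemma A.3 in dimension $2G$ to the points $(\vartheta_p,\vartheta'_p)$, with $P$ acting on the first $G$ coordinates and $P'$ on the rest. This gives frequencies $\omega_p$ and two transfer functions

$$W(\omega)=\sum_j\overline{w_j}\,\mathrm e(j\omega),\qquad W'(\omega)=\sum_j\overline{w'_j}\,\mathrm e(j\omega).$$

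The delays of $\mathbf w$ are below $Q^{G+1}$, and those of $\mathbf w'$ lie in $[Q^{G+1},Q^{2G+1})$. Both channels fit in length $M$, because

$$(2G+1)\log Q\le N^{r\gamma}(\log N)^{O(1)}\le\log M.$$

Round the taps so that $\mathbf w,\mathbf w'\in\mathcal W$. This changes each transfer function by at most $L/M$. Whenever (10) holds for both encodings,

$$|W(\omega_p)-g_p|\le N^{-2},\qquad|W'(\omega_p)-g'_p|\le N^{-2}\qquad(p\in[N]).\tag{12}$$

The input is

$$x(n):=\frac1{\sqrt N}\sum_{p=1}^N\chi_p\,\mathrm e(-\omega_pn)+\frac1Q\,\upsilon(n),\tag{13}$$

where all $\chi_p$ and $\upsilon(n)$ are independent $\mathcal{CN}(0,1)$ variables. Given the frequencies, this is a stationary Gaussian process. Its spectrum is described by $Q$ and $\omega_1,\dots,\omega_N$.

By (9), $L\le N^{3\kappa}$ and $\log M\le N^\kappa$ for large $M$. Therefore

$$T\le N^{1/3}+1,\qquad(\log M)^C=O(A^{\delta/20}).\tag{14}$$

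Both $L$ and $Q$ are at most a fixed power of $\log M$.

**Proof of (i).** Consider the event that (12) holds, that all $|g_p|$ and $|g'_p|$ are at most $N$, and that the averages of $|g_p|^2$, $|g'_p|^2$ and $|g_p-g'_p|^2$ are within $N^{-1/4}$ of $1$, $1$ and $2$. This event has probability $1-o(1)$. The distribution in the theorem is the one above, conditioned on this event.

By (13), the input power is $1+Q^{-2}$ and $\mathbf R\succeq Q^{-2}\mathbf I$. Also,

$$\mathbf w^*\mathbf R\mathbf w=\frac1N\sum_p|W(\omega_p)|^2+Q^{-2}\|\mathbf w\|_2^2=1+o(1).$$

The other two quadratic forms are computed in the same way.

**Proof of (ii).** The conditioning changes any probability by $o(1)$, so we may work with the unconditioned construction.

*Step 1: idealizing the output.* For $n\le n_0$, put

$$\tilde d(n):=\frac1{\sqrt N}\sum_p\chi_p\,g_p\,\mathrm e(-pn/N)+\eta(n),\tag{15}$$

and for $n>n_0$ use $g'$ in place of $g$. On the event above, (12) and $|\omega_p-p/N|\le1/Q$ show that $d(n)-\tilde d(n)$ has conditional second moment $O(N^{-4})$.

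This difference does not involve $\eta$. Shifting the Gaussian noise vector by $\Delta$ changes its law by at most $\|\Delta\|_2/\sigma$ in total variation. Hence $(\mathcal I,d)$ and $(\mathcal I,\tilde d)$ are within $o(1)$ in total variation.

*Step 2: hiding the gains.* Fix $g,g',\chi,\upsilon$ and $\eta$. Then $\tilde d$ is fixed, and $\mathcal I$ is computed from the two public strings by a circuit of size $M^{O(1)}$. The samples have densities bounded by $Q^2$, so working with $3M$ binary digits reproduces their rounded values except with probability $o(1)$.

By (14), this circuit and the distinguisher together have size less than $2^{A^{\delta/5}}$. Lemma A.2(b) lets us replace both public strings by strings independent of $(g,g')$, at a cost of $o(1)$. Call the resulting input data $\mathcal I^\circ$.

*Step 3: the output is now nearly white.* Given $\mathcal I^\circ$ and $\chi$, the vector $\tilde d$ is centered circular Gaussian with covariance $\sigma^2\mathbf I+\mathbf S$. Here $S_{nn'}=0$ if $n$ and $n'$ are on different sides of the change, and otherwise

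$$S_{nn'}=\frac1N\sum_p|\chi_p|^2\,\mathrm e\big(-p(n-n')/N\big).$$

Since $T\le N$, we have $\mathbb E\mathbf S=\mathbf I$. Each entry has variance at most $1/N$, so

$$\mathbb E\|\mathbf S-\mathbf I\|_F^2\le T^2/N=o(1).$$

When $\|\mathbf S-\mathbf I\|_F\le1/2$, the relative entropy of this Gaussian law with respect to $\mathcal{CN}(\mathbf 0,(1+\sigma^2)\mathbf I)$ is $O(\|\mathbf S-\mathbf I\|_F^2)$. By Pinsker's inequality, $(\mathcal I^\circ,\tilde d)$ is within $o(1)$ of $(\mathcal I^\circ,d^\circ)$ in total variation.

*Step 4: restoring the spectrum.* Apply Lemma A.2(b) once more, as in Step 2, to replace $(\mathcal I^\circ,d^\circ)$ by $(\mathcal I,d^\circ)$. All four bounds are uniform in the distinguisher and in $n_0$. This proves (ii).

*Step 5: the residual used in Proposition 4.1.* Step 1, applied to the channel $\mathbf w'-\mathbf w$, compares $(\mathbf w'-\mathbf w)^*\mathbf x(n)+\eta(n)$ with (15) for the gains $g'-g$. These gains are i.i.d. $\mathcal{CN}(0,2)$ and independent of $\chi$. The calculation of Step 3, conditioning only on $\chi$, shows that the law of this sequence is within $o(1)$ of $\mathcal{CN}(\mathbf 0,(2+\sigma^2)\mathbf I)$ in total variation. □
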